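# Fundamental Limits of Client-Driven Over-the-Air Federated Learning Against a Listening Antenna Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** In client-driven over-the-air federated learning (OTA-FL), clients withhold their channel state information (CSI), and those with poor channels either stay idle or send noise. We determine what these two choices are worth when the curious server also listens with $M$ extra antennas. Consider $K\ge M$ clients, one fading block, a fixed privacy budget and a fixed tolerance to calibration errors. If all poor channels are treated alike, the optimal aggregation error exceeds that of a trusted server by a factor $\Theta(M)$ with exposed CSI and $\Theta(\sqrt M)$ with hidden CSI. If the noise may come from the very weakest clients, the factors fall to $\Theta(1+M^2/K)$ and $\Theta(1+M^{3/2}/K)$. Against an unlimited array, hiding CSI improves the error from order $K^{-1}$ to order $K^{-3/2}$. The lower bounds allow arbitrary local randomizers, power and bandwidth. They cover every receiver when CSI is exposed, and every linear receiver when it is hidden.

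## I. Introduction

Federated learning (FL) trains a model from gradients computed by many clients [2]. Over-the-air FL lets the clients transmit simultaneously, so that the wireless channel adds their gradients [3].

Gradients leak data, and Rényi differential privacy (RDP) is a standard measure of this leakage [4]. A trusted server can average $K$ unit vectors in $\mathbb R^d$ under an RDP budget $\epsilon$ with squared error of order $d/(K^2\epsilon)$. If each message must be private on its own, the error is $K$ times larger [5]. OTA-FL is attractive because a single antenna observes only a noisy sum, which gives the smaller error without a trusted server [6], [7].

Kim, Seo and Choi [1] proposed client-driven power balancing (CDPB), in which clients never report CSI; see also [8]. Clients with good channels (CwG) send gradients. Clients with poor channels (CwP) stay idle (CDPB-i), send noise (CDPB-n), or decide by a coin flip (CDPB-mixed). Their experiments favor idling over noise, and they leave the best coin-flipping probability open.

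These guarantees assume one antenna, but a client cannot verify how many antennas are listening. Liu, Yan and Zhang [9] showed that an array with CSI increases leakage, and they optimized linear Gaussian transceivers against it. Multi-antenna servers are also studied in [10]. The defense in [11] uses noise that is correlated across clients. To our knowledge, no earlier work gives the optimal error as a function of the array size, or a lower bound against an array without CSI.

We give matching upper and lower bounds for both cases. Table I shows the outcome.

**Table I.** Optimal error of unbiased aggregation divided by that of a trusted server, up to constants. There is one fading block, $\epsilon=1$, the calibration tolerance is fixed and positive, and $m=\min\{M,2K\}$.

| | CSI exposed (any receiver) | CSI hidden (linear receiver) |
|---|---|---|
| CwP treated alike (idle, noisy or mixed) | $m$ | $\sqrt m$ |
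| Best client-driven strategy | $1+m^2/K$ | $1+m^{3/2}/K$ |

**Contributions.**

- We prove a lower bound for exposed CSI that applies to all receivers, including digital and lattice receivers (Theorem 1).
- We give an attack that needs no CSI and yields a tight lower bound for all linear receivers (Theorem 2).
- We give client-driven strategies that attain both bounds at bounded transmit power (Theorem 3).
- We answer the question of [1] for this threat model. No coin-flipping probability beats the best idle strategy by more than a constant factor. Assigning the noise to the weakest $\Theta(M/K)$ fraction of clients can gain a polynomial factor.

Several ingredients have precedents. Choosing jammers that are weak at the intended receiver is known in physical-layer security [12], [13]. Sending noise in quadrature is a form of asymmetric complex signaling [14]. Privacy from a hidden rotation, or equivalently from releasing a Gram matrix, appears in [15], [16]. Our attacks use the fingerprinting method [17] and a signal-subspace test in the spirit of [18]. The principle that imprecise CSI defeats alignment is known from [19].

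**Organization.** Section II defines the model. Section III states the lower bounds, and Section IV gives the matching strategies. Section V concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Client-Driven Over-the-Air Aggregation

Each of $K\ge2$ clients holds $g_k\in\mathbb R^d$ with $\|g_k\|\le1$. The clients use $\tau$ fading blocks of arbitrary length. In block $t$, the aggregating antenna and the array receive
$$
y_t=\sum_k h_{k,t}x_{k,t}+z_t,\qquad Y_t=\sum_k x_{k,t}f_{k,t}^{\mathsf T}+Z_t, \tag{1}
$$
where $f_{k,t}\in\mathbb C^M$. All channel and noise entries are independent $\mathcal{CN}(0,1)$.

A *scheme of resolution* $\theta\in[0,1]$ works as follows. Client $k$ uses the channel description $\hat h_k$, which consists of the phase of $h_{k,t}$ and of $\max\{|h_{k,t}|^2,\theta\}$ for every $t$. Its signals are any function of $g_k$, $\hat h_k$, private randomness and a public seed $\omega$. The receiver computes an estimate $\hat g$ from $y_1,\dots,y_\tau$ and $\omega$. The receiver is *linear* if
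$$
K\hat g=\sum_t\operatorname{Re}(A_ty_t)+c_0, \tag{2}
$$
where $A_t$ and $c_0$ may depend on $\omega$. Every real affine map has this form.

Thus $\theta=0$ permits full use of local CSI, while $\theta>0$ treats all gains below $\theta$ alike. The three transmit rules of [1], with threshold $h_{th}$, have resolution $\min\{h_{th},1\}$. We write
$$
\kappa_{k,t}=\mathbf E\big[|h_{k,t}|^2\mid\hat h_k\big]\ge\theta/3 . \tag{3}
$$
The inequality holds because a unit exponential variable conditioned to lie below $\theta$ has mean $1-\theta/(e^\theta-1)$.

### B. Aggregation Error

Clients can be absent, and they cannot invert their channels exactly. We therefore require accuracy when $y_t$ is replaced by
$$
\sum_{k\notin T}(h_{k,t}+\Delta_{k,t})x_{k,t}+\sqrt{1+\nu_t}\,z_t , \tag{4}
$$
where $T$ is a fixed set of absent clients and $\nu_t\ge0$.

**Definition 1.** Fix a tolerance $\eta\in[0,1/4]$. The perturbation (4) is *admissible* if:

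1. $(h,\Delta,\nu)$ is independent of the data, the seed, the private randomness and $z$;
2. given $h$, the errors $\Delta_{k,t}$ have mean zero, and those of different clients are uncorrelated as vectors in $\mathbb R^2$;
3. $\mathbf E[|\Delta_{k,t}|^2\mid\hat h_k]\le\eta\kappa_{k,t}$ and $\mathbf E\nu_t\le1$.

The error $\mathcal E$ of a scheme is the supremum of $\mathbf E\|\hat g-\frac1K\sum_{k\notin T}g_k\|^2$ over all data and admissible perturbations. The scheme is *unbiased* if this difference always has mean zero.

The basic example is a set of independent zero-mean calibration errors of relative power $\eta$.

### C. Rényi Differential Privacy Against the Array

With *hidden CSI*, the server's view is $O=(\omega,(y_t,Y_t)_t)$ from (1). With *exposed CSI*, the view also contains every $h_{k,t}$ and $f_{k,t}$.

**Definition 2.** A scheme is $(\alpha,\epsilon)$-RDP if replacing any one $g_k$ changes the law of the view by at most $\epsilon$ in the Rényi divergence $D_\alpha$.

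We fix $\alpha\ge2$. The positive constants $c,C$ depend only on $\alpha$. We assume
$$
0<\epsilon\le\tau,\qquad d\ge C_0K\tau, \tag{5}
$$
where $C_0$ is an absolute constant; $10^4$ suffices. No constant is optimized.

Put $m=\min\{M,2K\}$ and
$$
\gamma=\begin{cases}\eta\,(\theta+M/K),&M<2K,\\ 1,&M\ge2K.\end{cases}
$$
The error levels for exposed and hidden CSI are
$$
\Phi_{\rm e}=\frac{d}{K^2\epsilon}\,(1+\gamma m),\qquad
\Phi_{\rm h}=\frac{d}{K^2\epsilon}\Big(1+\gamma\sqrt{\frac{m\epsilon}{\tau}}\Big). \tag{6}
$$

## III. Two Lower Bounds for Over-the-Air Aggregation

Both bounds use two lemmas. The first limits what a private view can reveal about one gradient.

**Lemma 1.** Let $O$ be the view of an $(\alpha,\epsilon)$-RDP scheme.

(a) Suppose that, given a random vector $\mu$, the $g_k$ are independent, have mean $\mu$, and have independent entries in $\{\pm d^{-1/2}\}$. Then every vector $u=u(O,\mu)$ satisfies
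$$
\big(\mathbf E\langle g_k-\mu,u\rangle\big)^2\le\frac{2\epsilon}{d}\,\mathbf E\|u\|^2 .
$$

(b) Suppose the $g_k$ are independent and uniform on the unit sphere. Let $\Pi=\Pi(O)$ be an orthogonal projector of rank at most $r$. Then
$$
\mathbf E\big[d\|\Pi g_k\|^2-\operatorname{rank}\Pi\big]\le2\sqrt{r\epsilon}+2\epsilon .
$$

The second shows that the array can erase selected clients while disturbing the others only slightly.

**Lemma 2.** Let $\gamma>0$ and $1\le|T|\le m/4$. There are combiners $a_t=a_t(T)$, which depend only on the channels and use only the first $m$ antennas, such that
$$
Y_ta_t=-\sum_{k\in T}h_{k,t}x_{k,t}+\sum_{j\notin T}\Delta_{j,t}x_{j,t}+Z_ta_t . \tag{7}
$$
Given $h$ and the combiners, the $\Delta_{j,t}$ are independent centered circular Gaussians. Moreover,
$$
\mathbf E\|a_t\|^2\le\frac{4|T|}{m},\qquad
\mathbf E\big[|\Delta_{j,t}|^2\mid\hat h_j\big]\le\frac{24|T|}{\gamma m}\,\eta\kappa_{j,t}. \tag{8}
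$$

*Proof.* Both lemmas are proved in Appendix A. ∎

### A. Exposed CSI

**Theorem 1.** Every scheme of resolution $\theta$ that is $(\alpha,\epsilon)$-RDP with exposed CSI has $\mathcal E\ge c\min\{1,\Phi_{\rm e}\}$. If it is unbiased, then $\mathcal E\ge c\,\Phi_{\rm e}$.

*Proof.* See Appendix B. ∎

The attack uses the receiver as a black box. The server erases about $\gamma m$ clients, and the side effects look like admissible calibration errors, so the receiver must still work. The server repeats this for every set of that size and compares the outputs with and without a given client.

### B. Hidden CSI

**Theorem 2.** Every scheme of resolution $\theta$ that has a linear receiver and is $(\alpha,\epsilon)$-RDP with hidden CSI has $\mathcal E\ge c\min\{1,\Phi_{\rm h}\}$. If it is unbiased, then $\mathcal E\ge c\,\Phi_{\rm h}$.

*Proof.* See Appendix C. ∎

Without CSI the server cannot find the combiners of Lemma 2. It can still compute the subspace containing the outputs of all combiners, and project a candidate gradient onto it. For an unrelated candidate, the normalized projection energy fluctuates by $O(\sqrt{m\tau})$. For a participating gradient, it grows by roughly the signal-to-noise ratio of the unknown combiner.

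## IV. Optimal Client-Driven Power Balancing

### A. Two Strategies

Both strategies use blocks of length $d$ and fresh artificial noise in every block. We omit the block index.

**Strategy A (jamming by the weakest clients).** Suppose $M\le K/700$. Set $\beta=700M/K$ and $P=1/\max\{1,\gamma M\}$. With $r_k\sim\mathcal N(0,I_d)$, client $k$ sends
$$
x_k=\begin{cases}
\sqrt\rho\,g_k/h_k,&|h_k|^2>2,\\
i\sqrt P\,(\bar h_k/|h_k|)\,r_k,&\theta<|h_k|^2\le\theta+\beta,\\
0,&\text{otherwise.}
\end{cases}
$$
The jammers are faint at the aggregating antenna, but they have ordinary channels to the array. With high probability there are too many of them for the array to cancel.

**Strategy B (equal noise).** This strategy works for any $M$. With $r_k\sim\mathcal{CN}(0,I_d)$, client $k$ sends
$$
x_k=\mathbf 1\{|h_k|^2>1\}\,r_k+\mathbf 1\{|h_k|^2>2\}\sqrt\rho\,g_k/h_k .
$$
Here unknown fading mixes each gradient with the signals of the noise-only clients.

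Both strategies use the receiver $\hat g=\sum_t\operatorname{Re}y_t/(\sqrt\rho\,pK\tau)$, where $p=e^{-2}$.

**Theorem 3.** Use Strategy A if $M\le K/700$ and Strategy B otherwise. The scheme is unbiased, leaves all clients below $\theta$ idle, and has transmit power at most $2$ per channel use. For a suitable $\rho$ it is $(\alpha,\epsilon)$-RDP with
$$
\mathcal E\le C\,\Phi_{\rm e}\quad\text{(exposed CSI)},\qquad
\mathcal E\le C\,\Phi_{\rm h}\quad\text{(hidden CSI)}.
$$
In the range $K/700<M<2K$, the constant $C$ is replaced by $C/\eta$. Privacy also holds under errors $|\Delta_{k,t}|\le|h_{k,t}|/2$ that satisfy condition 1 of Definition 1, if $(h,\Delta)$ is independent of the array's channels and noise.

*Proof.* See Appendix D. ∎

### B. Comparison of Idle, Noisy and Mixed Strategies

For fixed $\eta>0$, Theorems 1–3 match for every $M$. Table I follows by taking $\theta$ constant in its first row and $\theta=0$ in its second.

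A coin flip among the CwP does not change the resolution of a scheme. The lower bounds therefore apply to every coin-flipping probability, and Theorem 3 attains them with idle CwP. What improves the order of the error is a second, much lower threshold. When the array term in (6) dominates, optimality requires $\theta=O(M/K)$.

In the setting of Table I, a strategy that treats all CwP alike loses trusted-server accuracy as soon as $M$ grows. Jamming by the weakest clients preserves it up to $M\asymp K^{1/2}$ with exposed CSI, and up to $M\asymp K^{2/3}$ with hidden CSI.

This advantage depends on imperfect calibration. If $\eta=0$, quadrature noise costs nothing, and Strategy A has trusted-server accuracy for every $\theta$.

### C. Convergence of OTA-FL

**Corollary 1.** Let the local losses be convex and $1$-Lipschitz on a compact convex set of diameter $D$. Let $d\ge C_0K$ and $\epsilon\le\tau$. Run $\tau$ rounds of projected stochastic gradient descent, using one block of Theorem 3 with budget $\epsilon/\tau$ in each round. The whole run is $(\alpha,\epsilon)$-RDP, and the averaged iterate has expected excess loss at most
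$$
D\big(\tau^{-1/2}+\sqrt{C\Phi}\big),
$$
where $\Phi$ is $\Phi_{\rm e}$ or $\Phi_{\rm h}$ and $C$ is as in Theorem 3.

*Proof.* Privacy follows from adaptive composition [4]. By (6), each gradient estimate is unbiased with variance at most $C\tau\Phi$. The standard bound for projected stochastic gradient descent is then $D\sqrt{(1+C\tau\Phi)/\tau}$. ∎

With hidden CSI, the array costs only a constant factor once there are $\tau\ge\gamma^2m\epsilon$ independent fading blocks. With exposed CSI, the aggregation penalty $1+\gamma m$ does not decrease with $\tau$.

## V. Conclusion

We determined the order of the optimal error of private client-driven aggregation against a listening array. In one fading block, hiding CSI replaces the factor $m$ in the array penalty by $\sqrt m$. Using the weakest clients as jammers reduces the penalty by a further factor of order $K/m$.

The lower bounds concern clients that share no secret key and receive no feedback during aggregation. The hidden-CSI bound is proved only for linear receivers. Whether a nonlinear receiver at the aggregating antenna can beat $\Phi_{\rm h}$ remains open.

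## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** The Kullback–Leibler divergence is convex and at most $D_\alpha$. Hence $I(g_k;O\mid\mu)\le\epsilon$ in (a), and $I(g_k;O)\le\epsilon$ in (b). The Donsker–Varadhan inequality gives
$$
\mathbf E\varphi\le\epsilon+\log\mathbf E_0e^\varphi,
$$
where $\mathbf E_0$ makes $g_k$ and $O$ independent (given $\mu$ in part (a)).

For (a), take $\varphi=\lambda\langle g_k-\mu,u\rangle-\lambda^2\|u\|^2/(2d)$. Hoeffding's lemma gives $\mathbf E_0e^\varphi\le1$. Optimizing over $\lambda$ proves the claim.

For (b), write $g_k=N/\|N\|$ with $N$ standard Gaussian. For a fixed $\Pi$ we have $d\|\Pi g_k\|^2=\mathbf E[\|\Pi N\|^2\mid g_k]$. Jensen's inequality and the chi-square moment generating function give
$$
\log\mathbf E_0e^{\lambda(d\|\Pi g_k\|^2-\operatorname{rank}\Pi)}\le\frac{r\lambda^2}{1-2\lambda},\qquad0<\lambda<\tfrac12 .
$$
Take $1/\lambda=2+\sqrt{r/\epsilon}$. ∎

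**Lemma 2.** Keep the first $m$ antennas. Let $J_t$ contain the $\lfloor m/2\rfloor$ clients outside $T$ with the smallest $|h_{j,t}|$, or all clients outside $T$ if there are fewer. Let $a_t$ be the minimum-norm solution of
$$
f_{k,t}^{\mathsf T}a_t=-h_{k,t}\quad(k\in T),\qquad f_{j,t}^{\mathsf T}a_t=0\quad(j\in J_t).
$$
Then (7) holds with $\Delta_{j,t}=f_{j,t}^{\mathsf T}a_t$. For $j\notin T\cup J_t$, these variables are conditionally independent with law $\mathcal{CN}(0,\|a_t\|^2)$.

There are $n\le3m/4$ equations. An $n\times m$ standard complex Gaussian matrix $F$ satisfies $\mathbf E(FF^*)^{-1}=I/(m-n)$. Therefore
$$
\mathbf E\big[\|a_t\|^2\mid h\big]\le\frac4m\sum_{k\in T}|h_{k,t}|^2 ,
$$
which proves the first bound in (8).

If $M\ge2K$, every $\Delta_{j,t}$ vanishes. Otherwise, $j\notin J_t$ requires at least $\lfloor m/2\rfloor\ge m/3$ clients weaker than $j$. Given $h_{j,t}$, each other client is weaker with probability at most $|h_{j,t}|^2$. Markov's inequality and (3) give
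$$
\Pr(j\notin J_t\mid\hat h_j)\le\min\Big\{1,\frac{3K\kappa_{j,t}}m\Big\}\le\frac{6\kappa_{j,t}}{\theta+m/K}=\frac{6\eta\kappa_{j,t}}\gamma .
$$
The gains of the clients in $T$ are independent of $(J_t,\hat h_j)$. Combining the last two displays proves the second bound. ∎

## Appendix B: Proof of Theorem 1

Put $V=K^2\mathcal E/d$. We may assume that $\mathcal E$ is finite, and that either $\mathcal E\le1/48$ or the scheme is unbiased. Draw $\mu$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$, and draw the data as in Lemma 1(a).

**Step 1: Accuracy forces correlation.** Let $n=K-|T|\ge K/2$ and $G_T=\sum_{k\notin T}g_k$. Let $F_T$ be the value of $K\hat g$ under any admissible perturbation with absent set $T$.

The posterior mean of $\mu$ given $(g_k)_{k\notin T}$ is $G_T/(n+2)$. Given these data, $F_T$ is independent of $\mu$. Hence
$$
\sum_{k\notin T}\mathbf E\langle g_k-\mu,F_T\rangle=\frac2{n+2}\,\mathbf E\langle G_T,F_T\rangle .
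$$
We have $\mathbf E\|G_T\|^2\ge n^2/3$. If $\mathcal E\le1/48$, then $\mathbf E\|F_T-G_T\|^2\le\frac14\mathbf E\|G_T\|^2$. In this case, and also in the unbiased case, $\mathbf E\langle G_T,F_T\rangle\ge n^2/6$. Thus
$$
\frac1n\sum_{k\notin T}\mathbf E\langle g_k-\mu,F_T\rangle\ge\frac19 . \tag{9}
$$

**Step 2: The trusted-server term.** Use the unperturbed channel and $u=K\hat g-K\mu$. Then $\mathbf E\|u\|^2\le2dV+2K$. Lemma 1(a) and (9) give $1/81\le4\epsilon V+4\epsilon K/d$. By (5),
$$
V\ge\frac1{400\epsilon}\ge\frac Kd . \tag{10}
$$
This step uses no CSI.

**Step 3: The array term.** If $\gamma m<24$, then (10) suffices. Otherwise put $s=\lfloor\gamma m/24\rfloor$ and $\pi=s/K\le1/2$.

For every set $T$ of size $s$, the server applies the receiver to $(y_t+Y_ta_t(T))_t$. By Lemma 2, these signals form an admissible perturbation with absent set $T$ and $\nu_t=\|a_t\|^2$. Let $F_T$ be $K$ times the output, and define
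$$
u_k=\operatorname*{avg}_{T\not\ni k}F_T-\operatorname*{avg}_{T\ni k}F_T .
$$
This is a function of the exposed view. If $k\in T$, then $F_T$ is independent of $g_k$ given $\mu$. Averaging (9) over $T$ therefore gives
$$
\frac1K\sum_k\mathbf E\langle g_k-\mu,u_k\rangle\ge\frac19 . \tag{11}
$$

For uniform $T$, the covariance matrix of the indicators $\mathbf 1\{k\notin T\}$ has norm at most $2\pi(1-\pi)$. The covariance of $F_T$ with the $k$th indicator is $\pi(1-\pi)u_k$. Bessel's inequality gives
$$
\frac1K\sum_k\|u_k\|^2\le\frac4s\operatorname{Var}_T(F_T),
$$
where the variance is summed over coordinates. Also $\operatorname{Var}_T(G_T)\le2s$, so $\mathbf E\operatorname{Var}_T(F_T)\le2dV+4s$.

Lemma 1(a) and (11) now yield
$$
\frac1{81}\le\frac{16\epsilon V}s+\frac{32\epsilon}d .
$$
By (5), $V\ge cs/\epsilon$. Together with (10), this proves the theorem. ∎

## Appendix C: Proof of Theorem 2

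Make the same initial assumptions as in Appendix B. Bound (10) still holds, so it remains to prove
$$
V\ge c\gamma\sqrt{m/(\tau\epsilon)} . \tag{12}
$$
This follows from (10) if $\gamma=0$, if $m<4$, or if $\tau>m\epsilon$. If $V\ge K/(2500\tau)$, it follows by taking the geometric mean with (10). Assume that none of these cases holds.

Draw the $g_k$ independently and uniformly from the unit sphere. Define
$$
b_k=\sum_t\operatorname{Re}(h_{k,t}A_tx_{k,t}),\qquad c_k=\mathbf E[b_k\mid\omega],\qquad
\psi_k(g)=\mathbf E[b_k-c_k\mid g_k=g,\omega].
$$

**Step 1: Consequences of accuracy.** Conditionally independent errors $\Delta_{k,t}\sim\mathcal{CN}(0,\eta|h_{k,t}|^2)$ are admissible. Decomposing the variance of $K\hat g-\sum_kg_k$ given $\omega$ yields
$$
\sum_k\mathbf E\|b_k-c_k-g_k\|^2+\frac\eta2\sum_{k,t}\mathbf E\big[\kappa_{k,t}\|A_tx_{k,t}\|^2\big]+\frac12\sum_t\mathbf E\|A_t\|_F^2\le dV . \tag{13}
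$$
With (10), this implies
$$
\sum_k\mathbf E\|b_k-c_k\|^2\le2dV+2K\le4dV . \tag{14}
$$

Next give all clients the same uniform unit vector $g$. The conditional mean of $K\hat g$ is $\sum_k\psi_k(g)$ plus a function of $\omega$. Accuracy on these inputs gives
$$
\sum_k\mathbf E\langle g,\psi_k(g)\rangle\ge\frac K2,\qquad
\mathbf E\Big\|\sum_k\psi_k(g)-Kg\Big\|^2\le dV . \tag{15}
$$
From now on the inputs are independent again.

**Step 2: A subspace computable without CSI.** Using $m$ antennas, form the real subspace
$$
\mathcal V=\operatorname{span}(c_1,\dots,c_K)+\Big\{\sum_t\operatorname{Re}(A_tY_tq_t):q_t\in\mathbb C^m\Big\}.
$$
Define $\mathcal V_k\subseteq\mathcal V$ by imposing $f_{k,t}^{\mathsf T}q_t=0$ for all $t$. Let $\Pi$ and $\Pi_k$ be the corresponding projectors. Then
$$
\operatorname{rank}\Pi\le5K\tau,\qquad\operatorname{rank}(\Pi-\Pi_k)\le2\tau .
$$
Client $k$ does not contribute to $\mathcal V_k$. Given $\omega$, the projector $\Pi_k$ is therefore independent of $(g_k,b_k)$.

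Any projector $\Pi'$ independent of $g_k$ satisfies $\mathbf E[d\|\Pi'g_k\|^2-\operatorname{rank}\Pi']=0$. Apply this to $\Pi_k$ and to the projector onto $\operatorname{span}(c_j)_j$. Apply Lemma 1(b) to the orthogonal complement of that span in $\mathcal V$, which has dimension at most $2m\tau$. Since $\epsilon\le\tau\le m\epsilon$,
$$
d\,\mathbf E\|(\Pi-\Pi_k)g_k\|^2\le2\sqrt{2m\tau\epsilon}+2\epsilon+2\tau\le7\sqrt{m\tau\epsilon}. \tag{16}
$$

**Step 3: The subspace contains good estimates.** Take $a_t=a_t(\{k\})$ from Lemma 2, and set
$$
u_k=-\sum_t\operatorname{Re}(A_tY_ta_t)-c_k=b_k-c_k+\xi_k .
$$
This vector lies in $\mathcal V$, although the server cannot identify it. The remainder $\xi_k$ is centered given $(b_k,\omega)$, and $(\xi_k,\Pi_k)$ is independent of $g_k$.

By (7), (8) and (13), $\mathbf E\|\xi_k\|^2\le24dV/(\gamma m)$. Since $\gamma m\le2K$, (14) and (15) give
$$
\frac1K\sum_k\mathbf E\|u_k\|^2\le\frac{32dV}{\gamma m},\qquad
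\sum_k\mathbf E\langle g_k,u_k\rangle\ge\frac K2 . \tag{17}
$$

**Step 4: Little correlation lies in $\mathcal V_k$.** Put $\bar\Pi=\mathbf E[\Pi\mid\omega]$ and $\bar\Pi_k=\mathbf E[\Pi_k\mid\omega]$. Let $g$ be an independent uniform unit vector. The independence properties above give
$$
\sum_k\mathbf E\langle\Pi_kg_k,u_k\rangle
=\mathbf E\Big\langle\bar\Pi g,\sum_k\psi_k(g)\Big\rangle-\sum_k\mathbf E\big\langle(\bar\Pi-\bar\Pi_k)g,\psi_k(g)\big\rangle .
$$
The rank bounds imply $\mathbf E\|\bar\Pi g\|^2\le5K\tau/d$ and $\mathbf E\|(\bar\Pi-\bar\Pi_k)g\|^2\le2\tau/d$. By Cauchy–Schwarz, (14) and (15), the right side is at most
$$
K\sqrt{5K\tau/d}+\sqrt{5K\tau V}+\sqrt{8K\tau V}\le K/4 .
$$
The last inequality uses (5) and $V<K/(2500\tau)$.

Since $u_k\in\mathcal V$, we have $\langle g_k,u_k\rangle=\langle\Pi g_k,u_k\rangle$. Hence (16) and (17) give
$$
\frac K4\le\sum_k\mathbf E\big\langle(\Pi-\Pi_k)g_k,u_k\big\rangle
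\le K\Big(7\sqrt{m\tau\epsilon}\cdot\frac{32V}{\gamma m}\Big)^{1/2}.
$$
This proves (12). ∎

## Appendix D: Proof of Theorem 3

### 1) Accuracy

In both strategies, the coefficient of $g_k$ in one block is $\mathbf 1\{|h_k|^2>2\}(1+\operatorname{Re}(\Delta_k/h_k))/p$. These coefficients have mean one and bounded variance, and they are uncorrelated across clients. The estimate is therefore unbiased. Their contribution to $\mathcal E$ is at most $C/K$, which is at most $Cd/(K^2\epsilon)$ by (5).

In Strategy A, artificial noise enters $\operatorname{Re}y$ only through $\Delta$. Its variance per coordinate is at most $PK\beta\,\eta(\theta+\beta)\le700^2$. In Strategy B this variance is at most $CK$. Noise is uncorrelated across blocks, so
$$
\mathcal E_A\le\frac{Cd}{\rho\tau K^2}+\frac{Cd}{K^2\epsilon},\qquad
\mathcal E_B\le\frac{Cd}{\rho\tau K}+\frac{Cd}{K^2\epsilon}. \tag{18}
$$

### 2) Reduction to one block

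Put $\epsilon_0=\epsilon/\tau\le1$. Let client 1 change its gradient from $g$ to $g'$. If side information $\Omega$ has the same law under both inputs, data processing gives
$$
e^{(\alpha-1)D_\alpha}\le\mathbf E\,e^{(\alpha-1)D_\alpha(\,\cdot\mid\Omega)}. \tag{19}
$$
We always reveal $h$ and $\Delta$, after which the blocks are independent. The conditional bounds below hold uniformly over $|\Delta_k|\le|h_k|/2$. It therefore suffices to obtain $D_\alpha\le\epsilon_0$ in one block. We may assume $|h_1|^2>2$, since otherwise the conditional divergence is zero.

### 3) Privacy of Strategy A

Reveal the array channels of all other clients, and subtract their gradients. Write each received symbol as a real vector of length $2+2M$, scaled so that receiver noise is $\mathcal N(0,I)$.

Jammer $j$ contributes along $\sqrt P(\sigma_j,\phi_j)$, and client 1 along $\sqrt\rho(\sigma_1,\phi_1/|h_1|)$. The vectors $\sigma_j\in\mathbb R^2$ are determined by $(h,\Delta)$, with $\|\sigma_1\|^2\le9/2$. The $\phi_j$ are independent $\mathcal N(0,I_{2M})$.

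Let $J$ be the set of jammers other than client 1. The noise covariance per symbol is
$$
\Gamma=I+P\sum_{j\in J}(\sigma_j,\phi_j)(\sigma_j,\phi_j)^{\mathsf T}.
$$
Let $\Lambda$ be the lower right $2M\times2M$ block of $\Gamma^{-1}$, and put $\ell=\|\Lambda\|\le1$. The Schur complement formula gives
$$
v^{\mathsf T}\Lambda^{-1}v\ge P\min_{u\in\mathbb R^2}\sum_{j\in J}(\sigma_j^{\mathsf T}u+\phi_j^{\mathsf T}v)^2=P\|Wv\|^2,
$$
where $W$ is a standard Gaussian matrix with $2M$ columns and at least $|J|-2$ rows.

The binomial variable $|J|$ has mean at least $47M$. By the Chernoff bound, $|J|\ge23M$ except with probability $e^{-5M}$. An $N\times2M$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt{2M}-x$, except with probability $e^{-x^2/2}$ [20]. Taking $x=2\sqrt M$ shows that
$$
\ell\le\ell_0:=\frac1{PM}=\max\{1/M,\gamma\}
$$
except with probability $2e^{-2M}$. For $0\le\lambda\le1$ and $j\in\{1,2\}$, it follows that
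$$
\mathbf Ee^{\lambda M\ell^j}\le e^{\lambda M\ell_0^j}+2e^{-2M}(e^{\lambda M}-1)\le e^{\lambda(M\ell_0^j+1)}. \tag{20}
$$
Assume below that $8\alpha^2\rho\le1$.

*Exposed CSI.* Given $\phi_1$, the two views are Gaussian with the same covariance. Their divergence is at most $2\alpha\rho(9+\ell\|\phi_1\|^2)$. Also,
$$
\mathbf E_{\phi_1}e^{2\alpha^2\rho\ell\|\phi_1\|^2}=(1-4\alpha^2\rho\ell)^{-M}\le e^{8\alpha^2\rho M\ell}.
$$
By (19) and (20), $D_\alpha\le C\rho(1+\gamma M)$. Choose $\rho=c\epsilon_0/(1+\gamma M)$. Then (18) gives $\mathcal E\le C\Phi_{\rm e}$.

*Hidden CSI.* Now $\phi_1$ is not revealed. The view is Gaussian with mean $\sqrt\rho\,g\otimes(\sigma_1,0)$ and covariance
$$
\Sigma_g=I_d\otimes\Gamma+\frac\rho{|h_1|^2}\,gg^{\mathsf T}\otimes\operatorname{diag}(0,I_{2M}).
$$
Let $\delta$ be the difference of the means. Let $\lambda_i$ be the eigenvalues of $\Sigma_{g'}^{-1/2}(\Sigma_g-\Sigma_{g'})\Sigma_{g'}^{-1/2}$. Since $\Sigma_{g'}\succeq I_d\otimes\Gamma\succeq I$,
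$$
|\lambda_i|\le\frac\rho2,\qquad
\sum_i\lambda_i^2\le\frac{\rho^2}4\|gg^{\mathsf T}-g'g'^{\mathsf T}\|_F^2\operatorname{tr}\Lambda^2\le\rho^2M\ell^2 .
$$
The Rényi divergence between the two Gaussians is [21]
$$
\frac\alpha2\,\delta^{\mathsf T}\big(\alpha\Sigma_{g'}+(1-\alpha)\Sigma_g\big)^{-1}\delta
-\frac12\sum_i\Big[\log(1+\lambda_i)+\frac{\log(1-(\alpha-1)\lambda_i)}{\alpha-1}\Big].
$$
The matrix being inverted is at least $I/2$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, this expression is at most $18\alpha\rho+\alpha\rho^2M\ell^2$.

By (19) and (20), $D_\alpha\le C(\rho+\rho^2\gamma^2M)$. Choose $\rho=c\,(1/\epsilon_0+\gamma\sqrt{M/\epsilon_0})^{-1}$. Then (18) gives $\mathcal E\le C\Phi_{\rm h}$.

### 4) Privacy of Strategy B

*Exposed CSI.* Even revealing $x_1$ gives $D_\alpha\le2\alpha\rho$. With $\rho=\epsilon_0/(2\alpha)$, (18) gives
$$
\mathcal E\le\frac{Cd}{K\epsilon}. \tag{21}
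$$

*Hidden CSI.* Reveal and subtract the contributions of the other gradient senders. Let $N$ be the number of noise-only clients. By the Chernoff bound, $N\ge K/20$ except with probability $e^{-K/70}$. Suppose first that $N\ge K/20$.

Let $X$ have as columns the signals of client 1 and these $N$ clients. Let $\tilde h$ be the vector of their gains $h_k+\Delta_k$, so that $\|\tilde h\|^2\ge N/4$. Choose a unitary $U$ with first column $\tilde h/\|\tilde h\|$, and write $XU=[\xi,\Xi]$. The two parts are independent, and the aggregating antenna depends only on $\xi$.

The array's Gaussian channel matrix is unitarily invariant. The whole view can therefore be generated from $(\xi,\Xi Q)$, where $Q$ is an unobserved uniform $N\times N$ unitary matrix. The vector $\xi$ is a Gaussian shift, with divergence at most $36\alpha\rho/N$.

The matrix $\Xi Q$ is standard Gaussian noise plus $\sqrt a\,(g/\|g\|)v^{\mathsf T}$. Here $a\le\rho$, and $v$ is uniform on the unit sphere of $\mathbb C^N$. Its likelihood ratio with respect to pure noise is
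$$
L_g=e^{-a}\sum_{j\ge0}\frac{(aR)^j}{j!\,N(N+1)\cdots(N+j-1)},
$$
where $R$ is its energy along $g$. If $g=0$, then $L_g=1$. Under pure noise, $R$ has the Gamma law of shape $N$. Termwise differentiation shows that $\log L_g$ is $(a/N)$-Lipschitz in $R$.

Let $R'$ be an independent copy of $R$. For $|q|a\le N/2$, symmetrization gives
$$
\mathbf Ee^{q(\log L_g-\mathbf E\log L_g)}\le\mathbf E\cosh\frac{qa(R-R')}N=\Big(1-\frac{q^2a^2}{N^2}\Big)^{-N}\le e^{2q^2a^2/N}.
$$
Since $\mathbf EL_g=1$, the case $q=1$ gives $-2a^2/N\le\mathbf E\log L_g\le0$. Hence $\mathbf EL_g^q\le e^{2(q^2+|q|)\rho^2/N}$. For $\rho\le cK$, Cauchy–Schwarz now gives
$$
\mathbf E\big[L_g^\alpha L_{g'}^{1-\alpha}\big]\le\big(\mathbf EL_g^{2\alpha}\;\mathbf EL_{g'}^{2-2\alpha}\big)^{1/2}\le e^{C\rho^2/K}.
$$

When $N<K/20$, use the bound $2\alpha\rho$. This event adds at most $e^{-K/70}(e^{2\alpha^2\rho}-1)\le C\rho/K$ to the right side of (19). Altogether, $D_\alpha\le C(\rho+\rho^2)/K$.

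Choose $\rho=c\min\{K\epsilon_0,\sqrt{K\epsilon_0}\}$. Then (18) gives
$$
\mathcal E\le\frac{Cd}{K^2\epsilon}\Big(1+\sqrt{\frac{K\epsilon}\tau}\Big). \tag{22}
$$

For $M\ge2K$, (21) and (22) are the claimed bounds. For $K/700<M<2K$ we have $m\ge K/700$ and $\gamma\ge\eta/700$, which gives the claimed bounds with $C/\eta$. Finally, $P\le1$ and $\rho\le d$ in every case, so the transmit power is at most $2$. ∎
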